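\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\d{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\dn{\downarrow}
\def\co{\mathop{\rm co}\nolimits}
\def\inte{\mathop{\rm int}\nolimits}
\def\supp{\mathop{\rm supp}\nolimits}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf SEMI-DIFFERENTIABILITY OF DISTANCE PENALTIES IN ARBITRARY NORMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} For a smooth norm on $\R^n$, the distance function to a closed set $X$ is semi-differentiable exactly when $X$ is geometrically derivable. This fact supports penalty methods for problems without Clarke regularity, but it leaves out the $\ell_1$ and $\ell_\infty$ penalties. We determine all norms for which it is true. They are the norms whose subdifferential at each nonzero point is either a singleton or a strictly convex set of dimension $n-1$. Every other norm fails on a $C^1$ curve. We also determine the Clarke regular sets whose distance function is semi-differentiable in every norm: the sum of any two linearly independent normals must support the set locally. Among proper connected $C^1$ submanifolds, only hypersurfaces and affine subspaces qualify. In both classifications, the existence of the semi-derivative is equivalent to an explicit formula for it in terms of tangent cones. Finally, we show that for every finite $r$, every $1$-Lipschitz function on a cube is, up to a constant, a slice of the $\ell_1$ distance to a $C^r$ manifold. For polyhedral norms and $d$-dimensional $C^r$ manifolds of codimension at least two, generic semi-differentiability is guaranteed if and only if $r\ge d$.\par}

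\section{Introduction}
A standard way to handle the constrained optimization problem
\begin{equation}\label{conso}
\mbox{minimize}\;\;\varphi(x)\quad\mbox{subject to}\;\;F(x)\in X,
\end{equation}
where $X\subset\R^n$ is closed, is to charge for the distance from $F(x)$ to $X$. One chooses a norm $\nu$ on $\R^n$ and a parameter $\rho>0$, and minimizes
\begin{equation}\label{pen}
f_\rho:=\varphi+\rho\,(p\circ F),\qquad\mbox{where}\quad p(x):=\min_{y\in X}\nu(x-y).
\end{equation}
A first-order method asks two things of $p$. Its one-sided directional derivatives should exist, so that a line search can work. They should also be computable from first-order information about $X$, so that stationarity can be tested.

Mohammadi \cite[Theorems~2.8 and 2.12]{mo} obtained both when $\nu$ is differentiable away from the origin. He proved that $p$ is then semi-differentiable if and only if $X$ is geometrically derivable, and on this basis he developed penalty methods that do not require Clarke regularity. The most common exact penalties, however, come from non-smooth norms. In \cite{mo} the $\ell_1$ distance is covered only for product sets, and the absence of a theorem for general norms is pointed out in \cite[Remark~2.11]{mo}.

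The direct extension is false. Example~\ref{ex} gives a $C^\infty$ curve in $\R^3$ whose $\ell_1$ distance function satisfies
\[
p(1,1,t)=2+\tfrac t2\sin\big(\log\tfrac1t\big)\qquad\mbox{for small }t>0.
\]
This raises three questions. Which norms work for every derivable set? Which sets work for every norm? How irregular can the $\ell_1$ distance to a smooth set be?

Theorem~\ref{norms} settles the first question. The equivalence of \cite{mo} holds for $\nu$ if and only if $\nu$ has no \emph{edge}, meaning that every tangent cone to its unit ball is smooth away from the apex. Corners by themselves do no harm. All norms on $\R^2$ qualify, as do some non-smooth norms in every higher dimension. For $n\ge3$, no polyhedral norm qualifies.

Theorem~\ref{sets} addresses the second question. For an arbitrary closed set, semi-differentiability in all norms forces the semi-derivative to be given by a first-order formula. For a Clarke regular set, this happens if and only if the sum of any two linearly independent normals at a point supports the set near that point. Convex sets and $C^1$ hypersurfaces pass this test, whereas a circle in $\R^3$ does not.

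Theorem~\ref{universal} answers the third question: the $\ell_1$ distance to a $C^r$ manifold can be as irregular as an arbitrary Lipschitz function. Theorem~\ref{threshold} identifies, for every polyhedral norm, the exact order of smoothness that confines the irregularity to a closed null set.

Section~\ref{sec2} collects the basic estimates. Sections~\ref{sec3} and \ref{sec4} contain the two classifications. Section~\ref{sec5} treats polyhedral norms and draws the consequences for stationary solutions of \eqref{pen}.

\section{Preliminaries for distance functions in a general norm}\label{sec2}
Our terminology follows \cite{rw}. We write $\|\cdot\|$ for the Euclidean norm, $\nu$ for an arbitrary norm on $\R^n$, and $B_\nu$ for the closed unit ball of $\nu$. The set $X$ is always nonempty and closed. The function $p$ is defined by \eqref{pen}, and $\Pi(x)$ is the set of minimizers there. A \emph{$C^r$ manifold} is an embedded $C^r$ submanifold without boundary that is a closed subset of $\R^n$. A \emph{curve} is a manifold of dimension one.

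A vector $u$ belongs to the tangent cone $T_X(y)$ if $y+t_ku+o(t_k)\in X$ for some sequence $t_k\dn0$. The set $X$ is \emph{geometrically derivable} at $y$ if each $u\in T_X(y)$ satisfies $y+tu+o(t)\in X$ for all small $t>0$. The Fr\'echet normal cone $\widehat N_X(y)$ is the polar of $T_X(y)$. Equivalently, $v\in\widehat N_X(y)$ means that $\la v,z-y\ra\le o(\|z-y\|)$ for $z\in X$. If $X$ is Clarke regular at $y$, then $T_X(y)$ is convex and
\begin{equation}\label{clarke}
y_k+t_ku+o(t_k)\in X\quad\mbox{whenever}\quad u\in T_X(y),\;\;X\ni y_k\to y,\;\;t_k\dn0;
\end{equation}
see \cite[Corollaries~6.29 and 6.30]{rw}. In particular, $X$ is then derivable at $y$. Convex sets and $C^1$ manifolds are Clarke regular. A property stated without reference to a point is required at all points.

Since $p$ is Lipschitz continuous, its subderivative and the upper counterpart are
\[
\d p(x)(w)=\liminf_{t\dn0}\frac{p(x+tw)-p(x)}t,\qquad \d^+p(x)(w):=\limsup_{t\dn0}\frac{p(x+tw)-p(x)}t,
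\]
and $p$ is semi-differentiable at $x$ exactly when they agree for all $w$. From convex analysis we use
\begin{gather}
\partial\nu(z)=\{\xi\mid\la\xi,\cdot\ra\le\nu,\;\la\xi,z\ra=\nu(z)\},\label{sub}\\
\d\nu(z)(h)=\max_{\xi\in\partial\nu(z)}\la\xi,h\ra=\limsup_{z'\to z,\;t\dn0}\frac{\nu(z'+th)-\nu(z')}t.\label{dnu}
\end{gather}
It follows that $\d\nu(z)(h+cz)=\d\nu(z)(h)+c\,\nu(z)$ for $c\in\R$. It also follows that, for $z\ne0$, any two distinct elements of $\partial\nu(z)$ are linearly independent.

The natural first-order candidate for $\d p(x)(w)$ is
\[
D(x;w):=\inf\big\{\d\nu(x-y)(w-u)\;\big|\;y\in\Pi(x),\;u\in T_X(y)\big\}.
\]
We say that the \emph{tangential formula} holds for $\nu$ and $X$ if
\begin{equation}\label{formula}
\d p(x)(w)=D(x;w)\qquad\mbox{for all }x,w\in\R^n.
\end{equation}
By compactness, each pair $(x,w)$ has a \emph{realizing sequence}, by which we mean $t_k\dn0$ and $y_k\in\Pi(x+t_kw)$ such that
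\[
y_k\to y\in\Pi(x)\qquad\mbox{and}\qquad\frac{p(x+t_kw)-p(x)}{t_k}\to\d p(x)(w).
\]
The next lemma uses the arguments given in \cite{mo} for points of $X$, which need no smoothness of the norm.

\begin{Lemma}[\bf estimates valid in every norm]\label{basic}
The following assertions hold.
\begin{itemize}
\item[(1).] $\d p(x)(w)\le D(x;w)$. If $X$ is derivable at each point of $\Pi(x)$, then $\d^+p(x)(w)\le D(x;w)$.
\item[(2).] If $(y_k-y)/t_k$ has a bounded subsequence for some realizing sequence, then $\d p(x)(w)=D(x;w)$. This is always the case when $x\in X$.
\item[(3).] $p$ is semi-differentiable at $x\in X$ if and only if $X$ is derivable at $x$.
\end{itemize}
Consequently, whenever \eqref{formula} holds, $p$ is semi-differentiable if and only if $X$ is derivable.
\end{Lemma}
\begin{proof}
For $y\in\Pi(x)$ and $u\in T_X(y)$ we have $p(x+tw)\le\nu(x-y+t(w-u))+o(t)$ along some sequence $t\dn0$, and for all small $t$ if $X$ is derivable at $y$. This gives (1).

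In (2) we may assume $(y_k-y)/t_k\to u\in T_X(y)$. Then $\d p(x)(w)=\d\nu(x-y)(w-u)\ge D(x;w)$. If $x\in X$, then $y=x$ and $\nu(y_k-x)\le2t_k\nu(w)$.

The ``if'' part of (3) follows from (1) and (2). Conversely, $\d p(x)(u)=0$ for $u\in T_X(x)$, so semi-differentiability gives $p(x+tu)=o(t)$, which is derivability.
\end{proof}

The following is the form taken here by the classical bounds on derivatives of optimal value functions \cite{gt,gd}.

\begin{Lemma}[\bf multiplier bounds]\label{mult}
Let $X$ be Clarke regular, let $x\notin X$, and let $y$ be the limit of a realizing sequence for $(x,w)$. Then $\Lambda(x,y):=\partial\nu(x-y)\cap\widehat N_X(y)$ is nonempty, and
\[
\min_{\xi\in\Lambda(x,y)}\la\xi,w\ra\le\d p(x)(w)\le D(x;w)\le\max_{\xi\in\Lambda(x,y)}\la\xi,w\ra.
\]
\end{Lemma}
\begin{proof}
The cone $T_X(y)$ is convex, and $\partial\nu(x-y)$ is convex and compact. By the minimax theorem,
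\begin{equation}\label{minimax}
\inf_{u\in T_X(y)}\d\nu(x-y)(h-u)=\sup_{\xi\in\Lambda(x,y)}\la\xi,h\ra\qquad\mbox{for all }h.
\end{equation}
For $h=0$ the left side is at least $\d p(x)(0)=0$, so $\Lambda(x,y)\neq\emptyset$. Taking $h=w$ gives the upper bound. For $u\in T_X(y)$, relations \eqref{clarke} and \eqref{dnu} yield
\[
p(x)\le\nu(x-y_k-t_ku)+o(t_k)\le p(x+t_kw)+t_k\,\d\nu(x-y)(-w-u)+o(t_k).
\]
Hence $\d p(x)(w)\ge-\d\nu(x-y)(-w-u)$. The lower bound follows from \eqref{minimax} with $h=-w$.
\end{proof}

\begin{Example}[\bf the $\ell_1$ distance to a smooth curve]\label{ex}
Let $g(t):=\frac t2\sin(\log\frac1t)$ for $t>0$ and $g(0):=0$. This function is $1$-Lipschitz. Put $H(\sigma):=e^{-1/\sigma^2}$, $H(0):=0$, and $A:=g\circ H$. Both $H$ and $A$ are $C^\infty$, so
\[
X:=\{(\sigma-A(\sigma),\,-\sigma,\,H(\sigma))\mid\sigma\in\R\}
\]
is a $C^\infty$ curve. For $t\ge0$, the $\ell_1$ distance from $(1,1,t)$ to the point with parameter $\sigma$ is
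\[
|1-\sigma+A(\sigma)|+|1+\sigma|+|t-H(\sigma)|\ge2+A(\sigma)+|t-H(\sigma)|\ge2+g(t).
\]
If $t\le e^{-2}$, equality holds for the $\sigma\in[0,2^{-1/2}]$ with $H(\sigma)=t$. Thus $p(1,1,t)=2+g(t)$, and $p$ is not semi-differentiable at $x=(1,1,0)$.

The tangential formula fails even for a parabola. With $H(\sigma)=\sigma^2$ and $A(\sigma)=-\sigma^2/2$, the same computation gives $\Pi(x)=\{0\}$ and $\d p(x)(e_3)=-1/2$, while $D(x;e_3)=1$.
\end{Example}

\section{Classification of norms}\label{sec3}
The curve in Example~\ref{ex} is tangent to an edge of an $\ell_1$ ball. An infinitesimal version of such an edge turns out to be the only obstruction.

\begin{Definition}[\bf edges of a norm]\label{edge}
An edge of $\nu$ is a pair $(z,u)$ of linearly independent vectors such that $\la\cdot,u\ra$ has more than one maximizer over $\partial\nu(z)$.
\end{Definition}

The set $\partial\nu(z)$ lies in the hyperplane $\{\xi\mid\la\xi,z\ra=\nu(z)\}$. The vectors $u$ independent of $z$ give exactly the nonconstant affine functions on this hyperplane. Therefore $\nu$ has no edge if and only if, for each $z\ne0$, the set $\partial\nu(z)$ is a singleton or is $(n-1)$-dimensional with no segment in its relative boundary.

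Scaling $z$ and adding a multiple of $z$ to $u$, we can normalize an edge so that $\nu(z)=1$ and $\d\nu(z)(u)=0$. Then $u$ is a nonzero boundary point of the cone $T_{B_\nu}(z)$ at which this cone has more than one supporting hyperplane.

\begin{Theorem}[\bf norms that work for every derivable set]\label{norms}
For a norm $\nu$ on $\R^n$, the following assertions are equivalent.
\begin{itemize}
\item[(1).] $\nu$ has no edge.
\item[(2).] The tangential formula \eqref{formula} holds for every closed set $X$.
\item[(3).] For every closed set $X$, the function $p$ is semi-differentiable if and only if $X$ is geometrically derivable.
\item[(4).] $X+B_\nu$ is geometrically derivable for every closed geometrically derivable set $X$.
\item[(5).] $p$ is semi-differentiable for every $C^1$ curve $X$.
\end{itemize}
If $\nu$ has an edge, then there are a $C^1$ curve $X$ and a vector $w$ such that
\begin{equation}\label{osc}
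p(0)=1,\qquad\d p(0)(w)\le0,\qquad\d^+p(0)(w)\ge1,\qquad\d^+p(0)(-w)\ge1.
\end{equation}
\end{Theorem}
\begin{proof}
To prove (1)$\Rightarrow$(2), take a realizing sequence for $(x,w)$ and put $z:=x-y$. By Lemma~\ref{basic}(2), we may assume that $z\ne0$ and
\[
y_k=y+s_ku_k,\qquad s_k>0,\qquad\|u_k\|=1,\qquad u_k\to u\in T_X(y),\qquad t_k/s_k\to0.
\]
We have $\nu(z-s_ku_k+t_kw)=p(x+t_kw)=\nu(z)+O(t_k)$. Dividing by $s_k$ gives $\d\nu(z)(-u)=0$. In particular, $u$ is not parallel to $z$. By (1), the function $\la\cdot,-u\ra$ has a unique maximizer $\xi$ over $\partial\nu(z)$, and the maximum is zero.

Pick $\xi_k\in\partial\nu(z-s_ku_k)$. Monotonicity of $\partial\nu$ gives $\la\xi_k-\xi,-u_k\ra\ge0$. So every cluster point of $\{\xi_k\}$ maximizes $\la\cdot,-u\ra$ over $\partial\nu(z)$, and thus $\xi_k\to\xi$. From
\[
p(x+t_kw)\ge\nu(x-y_k)+t_k\la\xi_k,w\ra\ge p(x)+t_k\la\xi_k,w\ra
\]
we get $\d p(x)(w)\ge\la\xi,w\ra$.

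Next let $\zeta_j$ maximize $\la\cdot,w-ju\ra$ over $\partial\nu(z)$. Comparison with $\xi$ shows that $0\le j\la\zeta_j,u\ra\le\la\zeta_j-\xi,w\ra$. Hence $\la\zeta_j,u\ra\to0$ and $\zeta_j\to\xi$. Since $ju\in T_X(y)$,
\[
D(x;w)\le\la\zeta_j,w-ju\ra\le\la\zeta_j,w\ra\to\la\xi,w\ra\le\d p(x)(w).
\]
Together with Lemma~\ref{basic}(1), this proves (2).

The implication (2)$\Rightarrow$(3) is contained in Lemma~\ref{basic}, and (3)$\Rightarrow$(5) is immediate. The $\nu$-distance to $X+B_\nu$ equals $\max\{p-1,0\}$, so (3)$\Rightarrow$(4) follows from Lemma~\ref{basic}(3). For the same reason, \eqref{osc} contradicts both (4) and (5). It remains to obtain \eqref{osc} from an edge.

Let $(z,u)$ be an edge with $\nu(z)=1$ and $\d\nu(z)(u)=0$. Choose distinct $\xi^+,\xi^-\in\partial\nu(z)$ with $\la\xi^\pm,u\ra=0$. They are linearly independent, so there is a $w$ with $\la\xi^\pm,w\ra=\pm1$.

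\emph{Step 1: points of the unit sphere from which $w$ does not lead outward.} For small $s>0$ define
\[
t(s):=\nu(z+su)-1+s^2,\qquad c(s):=\nu\big(z+su-t(s)w\big),
\]
\[
b(s):=\frac{z+su-t(s)w}{c(s)},\qquad\tau(s):=\frac{t(s)}{c(s)}.
\]
Since $\nu(z+su)\ge\la\xi^+,z+su\ra=1$ and $\d\nu(z)(u)=0$, we have $0<t(s)=o(s)$ and $c(s)=1+o(s)$. Testing with $\xi^-$ gives $c(s)\ge1+t(s)\ge\nu(z+su)$. Therefore
\begin{equation}\label{bs}
\nu(b(s))=1,\qquad\nu\big(b(s)+\tau(s)w\big)\le1,\qquad r(s):=b(s)-z-su=o(s).
\end{equation}
Pick $\xi(s)\in\partial\nu(b(s))$. As $\la\xi(s),b(s)\ra=1$, we have $\la\xi(s),z\ra\to1$. Moreover, $\nu(b(s)\pm su)=1+o(s)$, because $\nu(z)=1$ and $\nu(z+2su)=1+o(s)$. Testing with $\xi(s)$ shows that $\la\xi(s),u\ra\to0$.

\emph{Step 2: the curve.} Fix smooth functions $\chi,\psi:\R\to[0,1]$ with $\chi(1)=1$, $\supp\chi\subset[\frac12,2]$, $\psi=1$ on $[\frac12,2]$, and $\supp\psi\subset[\frac13,3]$. Put
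\[
\eta(s):=|\la\xi(s),u\ra|+\max|\chi'|\,\frac{\nu(r(s))}s,
\]
so that $\eta(s)\to0$. Take $s_1\le\frac13$ so small that $\tau(s)\le s$, $\nu(r(s))\le s$ and $\la\xi(s),z\ra\ge\frac34$ for $s\le s_1$. Set $s_{k+1}:=\tau(s_k)^4$. From now on a subscript $k$ denotes evaluation at $s_k$. Define
\[
h_k(s):=\sqrt{\eta_k^2(s-s_k)^2+\tau_k^4},\qquad
\gamma(s):=z+su+\sum_{k\ge1}\Big[\chi\big(\tfrac s{s_k}\big)r_k+2\psi\big(\tfrac s{s_k}\big)h_k(s)\,z\Big].
\]
The terms of the sum are smooth and have disjoint supports. The derivative of the $k$th term is uniformly $O(\eta_k+\tau_k^2/s_k)$, which tends to zero. So $\gamma$ is $C^1$ on $\R$, and $\|\gamma'-u\|\le\|u\|/2$ if $s_1$ is small enough. Then $X:=-\gamma(\R)$ is a $C^1$ curve, and $p(x)=\min_s\nu(\gamma(s)+x)$.

\emph{Step 3: the estimates.} For $s\in J_k:=[s_k/2,2s_k]$ we have
\[
\gamma(s)=b_k+(s-s_k)u+\big(\chi(s/s_k)-1\big)r_k+2h_k(s)z,
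\]
and testing with $\xi_k$ gives
\begin{equation}\label{in}
\nu(\gamma(s))\ge1-\eta_k|s-s_k|+\tfrac32h_k(s)\ge1+\tfrac12\tau_k^2.
\end{equation}
If $s$ lies in no $J_k$, then $\gamma(s)=(1+a)z+su$ with $a\ge0$, and testing with $\xi^\pm$ gives
\begin{equation}\label{out}
\nu(\gamma(s)\pm tw)\ge1+t\qquad\mbox{for all }t\ge0.
\end{equation}
Since $\gamma(0)=z$, these two estimates show that $p(0)=1$. Since $\gamma(s_k)=b_k+2\tau_k^2z$, relation \eqref{bs} gives $p(\tau_kw)\le1+2\tau_k^2$. Hence $\d p(0)(w)\le0$.

Now let $t=\tau_k^3$ with $k$ large. For $s\in J_j$ with $j\le k$, estimate \eqref{in} yields
\[
\nu(\gamma(s)\pm tw)\ge1+\tfrac12\tau_k^2-t\,\nu(w)\ge1+t.
\]
For $s\in J_j$ with $j>k$, testing with $\xi^\pm$ yields
\[
\nu(\gamma(s)\pm tw)\ge1+t-\nu(r_j)\ge1+t-\tau_k^4.
\]
Combining these with \eqref{out}, we obtain $p(\pm\tau_k^3w)\ge1+\tau_k^3-\tau_k^4$, which completes the proof of \eqref{osc}.
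\end{proof}

\begin{Remark}[\bf comments on Theorem~\ref{norms}]
Smooth norms have no edge, so the theorem contains the equivalence in \cite[Theorem~2.12]{mo}. No norm on $\R^2$ has an edge. For every $n\ge2$, the convex hull of the Euclidean unit ball and the points $\pm2e_1$ is the unit ball of a non-smooth norm without edges.

A norm without edges has at most countably many points of non-differentiability on its unit sphere. Indeed, the relative interiors of the corresponding subdifferentials are disjoint open subsets of the dual sphere. Hence, for $n\ge3$, all polyhedral norms and all norms of the form $\nu_1(x^1)+\nu_2(x^2)$ on a product space have edges. So do the spectral and nuclear norms on matrices with at least two rows and two columns.

No infinite-dimensional normed space satisfies (3). Take a unit vector $w$, unit vectors $e_k$ with no convergent subsequence, and $t_k:=1/k!$. The set $X:=\{0\}\cup\{t_k(w+e_k/4)\mid k\ge1\}$ is closed. All its tangent cones are $\{0\}$, so it is derivable. However, $p(t_kw)\le t_k/4$, while $p(tw)/t\to1$ along $t=\sqrt{t_kt_{k+1}}$.
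\end{Remark}

\section{Classification of sets}\label{sec4}
We now fix the set and let the norm vary. A vector $v$ \emph{supports $X$ locally} at $y\in X$ if $\la v,z-y\ra\le0$ for all $z\in X$ near $y$.

\begin{Theorem}[\bf sets that work for every norm]\label{sets}
For a closed set $X\subset\R^n$, consider the following assertions.
\begin{itemize}
\item[(1).] $p$ is semi-differentiable for every norm $\nu$.
\item[(2).] $X$ is geometrically derivable, and the tangential formula \eqref{formula} holds for every norm $\nu$.
\item[(3).] For every $y\in X$ and all linearly independent $v_1,v_2\in\widehat N_X(y)$, the vector $v_1+v_2$ supports $X$ locally at $y$.
\end{itemize}
Then (1)$\Leftrightarrow$(2)$\Rightarrow$(3). If $X$ is Clarke regular, all three assertions are equivalent.
\end{Theorem}
\begin{proof}
The implication (2)$\Rightarrow$(1) follows from Lemma~\ref{basic}.

\smallskip
\emph{Proof of (1)$\Rightarrow$(2).} Derivability follows from Lemma~\ref{basic}(3). Suppose that $\d p(x)(w)<D(x;w)$ for some norm $\nu$. We will construct another norm whose distance function is not semi-differentiable.

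By Lemma~\ref{basic}(2) we have $x\notin X$, and we scale $\nu$ so that $p(x)=1$. The interior of $K:=x+B_\nu$ does not meet $X$. Take a realizing sequence with limit $y$, and a number $\lambda$ with $\d p(x)(w)<\lambda<D(x;w)$. Put $\bar w:=w-\lambda(x-y)$ and $3\delta:=D(x;w)-\lambda$. Then
\begin{equation}\label{gap}
\d\nu(x-y)(\bar w-u)\ge3\delta>0\qquad\mbox{for all }u\in T_X(y).
\end{equation}
The points $b_k:=y_k-t_k\bar w$ converge to $y$, and
\[
\nu(x-b_k)=(1-\lambda t_k)\,p(x+t_kw)+o(t_k)=1+t_k\big(\d p(x)(w)-\lambda\big)+o(t_k).
\]
After dropping finitely many terms, both $b_k$ and $x+y-b_k$ lie in $\inte K$.

Let $c:=(x+y)/2$. For indices $k_1<k_2<\cdots$ to be chosen, define the symmetric convex bodies
\[
B_0:=\co\big(\{\pm(c-y)\}\cup\tfrac14B_\nu\big),\qquad B_j:=\co\big(B_{j-1}\cup\{\pm(c-b_{k_j})\}\big),
\]
and let $B_\infty$ be the closure of their union. Let $p_j$, $0\le j\le\infty$, be the distance to $X$ in the norm with unit ball $B_j$. For finite $j$ we have $c+B_j=\co(\{y\}\cup C_j)$ with a compact convex set $C_j\subset\inte K$. In particular, $y\in c+B_j\subset K$ and $B_j\subset2B_\nu$ for all $j\le\infty$. It follows that $p_\infty(c)=1$. Moreover, $c+t_{k_j}\bar w-y_{k_j}=c-b_{k_j}\in B_\infty$, so $\d p_\infty(c)(\bar w)\le0$.

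We claim that, for each finite $j$,
\begin{equation}\label{claim}
p_j(c+t\bar w)\ge1+\delta t\qquad\mbox{for all small }t>0.
\end{equation}
Otherwise, along a sequence $t\dn0$ there are points
\[
y(t)=q(t)+t\bar w+\delta t\,e(t)\in X,\qquad e(t)\in B_j,\qquad q(t):=c+e(t).
\]
Write $q(t)=(1-\theta(t))y+\theta(t)q'(t)$ with $q'(t)\in C_j$ and $\theta(t)\in[0,1]$. There is a $\kappa>0$ such that $\nu(x-\cdot)\le1-\kappa$ on $C_j$. Hence
\[
1\le\nu(x-y(t))\le1-\kappa\theta(t)+O(t).
\]
Thus $\theta(t)=O(t)$, and $(y(t)-y)/t$ has a cluster point $u\in T_X(y)$. But $\nu(x+t\bar w-y(t))\le1+2\delta t$, which gives $\d\nu(x-y)(\bar w-u)\le2\delta$. This contradicts \eqref{gap} and proves \eqref{claim}.

We choose the indices inductively. Once $B_j$ is known, take $\tau_j\in(0,2^{-j})$ at which \eqref{claim} holds, and require that $b_{k_i}-y\in\tau_j^2B_0$ for all $i>j$. Then $B_\infty\subset(1+\tau_j^2)B_j$, so
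\[
p_\infty(c+\tau_j\bar w)\ge\frac{1+\delta\tau_j}{1+\tau_j^2}.
\]
Therefore $\d^+p_\infty(c)(\bar w)\ge\delta>0\ge\d p_\infty(c)(\bar w)$, contrary to (1).

\smallskip
\emph{Proof of (2)$\Rightarrow$(3).} Suppose that (3) fails at $y=0$ for $v:=v_1+v_2$. Put $X':=\{z\in X\mid0<\|z\|\le1\}$. We first find a nondecreasing convex function $\beta:[0,\infty)\to[0,\infty)$ with $\beta(s)=o(s)$ as $s\dn0$, and points $z_k\in X'$ converging to $0$, such that
\begin{equation}\label{beta}
\la v,z\ra<\beta(\|z\|)\;\mbox{ on }X',\qquad\la v,z_k\ra>0,\qquad\beta(\|z_k\|)\le4\la v,z_k\ra.
\end{equation}
We choose positive numbers $\varepsilon_k,\tau_k$ inductively. With the notation
\[
\ell_j(s):=\varepsilon_j(s-\tau_j),\qquad\beta_k(s):=\max\{\varepsilon_ks,\ell_1(s),\dots,\ell_{k-1}(s)\},
\]
we maintain the inequality $\la v,z\ra<\beta_k(\|z\|)$ on $X'$. Start with $\varepsilon_1:=2\|v\|$. Given $\beta_k$ and a candidate $\tau_k>0$, set
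\[
E_k:=\Big\{z\in X'\;\Big|\;\la v,z\ra\ge\max_{j\le k}\ell_j(\|z\|)\Big\},\qquad\mu_k:=\sup_{z\in E_k}\frac{\la v,z\ra}{\|z\|}.
\]
The functions $\ell_j$ are negative near zero and $v$ does not support $X$ locally, so $\mu_k>0$. By compactness and the strict inequality for $\beta_k$, we have $\sup_{E_k}\|z\|\to0$ as $\tau_k\dn0$. Since $v\in\widehat N_X(0)$, also $\mu_k\to0$ as $\tau_k\dn0$.

Fix $\tau_k$ so small that $\sup_{E_k}\|z\|\le1/k$ and $\varepsilon_{k+1}:=2\mu_k\le\varepsilon_k/2$. Considering points inside and outside $E_k$ separately, we see that the strict inequality holds for $\beta_{k+1}$. Choose $z_k\in E_k$ with $\la v,z_k\ra\ge\mu_k\|z_k\|/2$. Then $\beta_{k+1}(\|z_k\|)\le4\la v,z_k\ra$.

Now let $\beta:=\max\{0,\sup_j\ell_j\}$. We have $\beta\le\beta_k$ for all $k$, which gives $\beta(s)=o(s)$ and the last inequality in \eqref{beta}. Each $z\in X'$ lies outside some $E_k$, which gives the first one.

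Passing to a subsequence and exchanging $v_1$ and $v_2$ if needed, we may assume that
\[
\la v_1,z_k\ra\ge t_k:=\tfrac12\la v,z_k\ra.
\]
Consider the compact convex set
\[
K:=\{z\mid\|z\|\le1,\;\;\la v,z\ra\ge\beta(\|z\|),\;\;\la v_1,z\ra\ge0\}.
\]
By \eqref{beta}, $K\cap X=\{0\}$. As $v$ and $v_1$ are linearly independent, there is a $w$ with $\la v_1,w\ra=1$ and $\la v,w\ra=-8$. The points $b_k:=z_k-t_kw$ satisfy $\la v_1,b_k\ra\ge0$ and $\la v,b_k\ra=10t_k$. By convexity, the Lipschitz constant of $\beta$ on $[0,s]$ tends to zero with $s$, so $\beta(\|b_k\|)\le8t_k+o(t_k)$. Thus $b_k\in K$ for large $k$.

Take $e$ with $\la v,e\ra>0$ and $\la v_1,e\ra>0$. A sufficiently small positive multiple $x$ of $e$ satisfies $x,2x\in\inte K$. Let $\nu$ be the norm with unit ball $(K-x)\cap(x-K)$. The ball $x+B_\nu=K\cap(2x-K)$ meets $X$ exactly at $0$, and it contains $b_k$ for large $k$. The vector $\xi:=v_1/\la v_1,x\ra$ satisfies $\la\xi,\cdot\ra\le1$ on $B_\nu$ and $\la\xi,x\ra=1$. Consequently $p(x)=1$, $\Pi(x)=\{0\}$ and $\xi\in\partial\nu(x)\cap\widehat N_X(0)$. It follows that
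\[
D(x;w)\ge\la\xi,w\ra>0.
\]
On the other hand, $p(x+t_kw)\le\nu(x-b_k)\le1$, so $\d p(x)(w)\le0$. Hence (2) fails.

\smallskip
\emph{Proof of (3)$\Rightarrow$(2) for Clarke regular $X$.} The set $X$ is derivable. Let $x\notin X$, and take a realizing sequence for $(x,w)$ with limit $y$. If $\Lambda(x,y)$ is a singleton, then Lemma~\ref{mult} gives $\d p(x)(w)=D(x;w)$.

Otherwise, let $\xi$ maximize $\la\cdot,w\ra$ over $\Lambda(x,y)$, and let $\xi'$ be another element of this set. These two vectors are linearly independent. By (3), the vector $\xi_\theta:=(1-\theta)\xi+\theta\xi'$ supports $X$ locally at $y$ for each $\theta\in(0,1)$. So for large $k$,
\[
p(x+t_kw)\ge\la\xi_\theta,x+t_kw-y_k\ra\ge\la\xi_\theta,x+t_kw-y\ra=p(x)+t_k\la\xi_\theta,w\ra.
\]
Letting $k\to\infty$ and then $\theta\dn0$, we get $\d p(x)(w)\ge\la\xi,w\ra$. Lemma~\ref{mult} again gives $\d p(x)(w)=D(x;w)$.
\end{proof}

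\begin{Corollary}[\bf rigidity of manifolds]\label{manifolds}
Let $X\subset\R^n$ be a connected $C^1$ manifold. Its distance function is semi-differentiable for every norm if and only if $\dim X\ge n-1$ or $X$ is an affine subspace.
\end{Corollary}
\begin{proof}
Assertion (3) of Theorem~\ref{sets} is vacuous if $\dim X\ge n-1$, and it holds for affine subspaces. Conversely, assume (3) and $\dim X\le n-2$. Every nonzero normal at $y$ is a sum of two linearly independent normals, so it supports $X$ locally. Apply this to a basis of the normal space and to its negatives. We find that $X$ coincides with $y+T_X(y)$ near $y$. By connectedness, this affine subspace does not depend on $y$. The set $X$ is open and closed in it, and hence equals it.
\end{proof}

\begin{Remark}[\bf comments and comparison with other results]
Assertion (1) of Theorem~\ref{sets} is preserved under finite unions, and therefore so is (2). Both thus hold for finite unions of closed convex sets, which include the Clarke irregular sets of complementarity and cardinality constraints. Since (3) is local and necessary for every closed set, both fail for the orthogonal $m\times m$ matrices with $m\ge2$, and for the $m\times m$ matrices of rank at most $q$ with $1\le q\le m-2$. For such semialgebraic sets, a norm violating (1) cannot be semialgebraic, because bounded semialgebraic functions of one variable have one-sided limits. We do not claim that (3) is sufficient without Clarke regularity.

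For smooth norms, directional differentiability of $p$ outside $X$ is an instance of Danskin's theorem \cite{da}; see Zaj\'{\i}\v{c}ek \cite{za} for Banach spaces. The finer regularity results in \cite{bmt,ks} also assume a smooth norm. Fox, Oberly and Veerman \cite{fov} study the one-sided derivative of distance functions in length spaces by means of angles, and they note that angles need not exist in the $\ell_1$ plane.

In sensitivity analysis it is well known that the bounds of Lemma~\ref{mult} need not determine the derivative when multipliers are not unique. Directional differentiability is then usually derived from convexity or from second-order conditions; see \cite{gt,gd} and \cite[Chapter~4]{bs}. Those results give sufficient conditions. We know of no earlier necessary and sufficient condition, either on the norm or on the set. Producing oscillation with the convex hull of a convergent sequence, as in the proof of (1)$\Rightarrow$(2), is in the spirit of Shapiro's example \cite{sh} for metric projections.
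\end{Remark}

\section{Polyhedral penalization}\label{sec5}
We now measure the failure of semi-differentiability for polyhedral norms. Let $1\le k\le n-2$. Suppose that in some linear coordinates $x=(s,a,t)\in\R^{n-k-1}\times\R\times\R^k$,
\begin{equation}\label{ridge}
\nu(s,a,t)\ge a+\|t\|_1\;\mbox{ everywhere},\qquad\nu(s,1,0)=1\;\mbox{ for all small }s.
\end{equation}
The $\ell_1$ norm satisfies \eqref{ridge} for every such $k$. Take $a=x_1+\dots+x_{n-k}$ and $s_i=x_i-x_{n-k}$, and let $t$ consist of the last $k$ coordinates.

Every polyhedral norm satisfies \eqref{ridge} with $k=1$. Take a face of $B_\nu$ of dimension $n-2$, and let $\la\xi_1,\cdot\ra=1$ and $\la\xi_2,\cdot\ra=1$ describe the two facets containing it. Put $a=\frac12\la\xi_1+\xi_2,x\ra$ and $t=\frac12\la\xi_1-\xi_2,x\ra$. Complete these by coordinates $s$ that vanish at a relative interior point of the face.

\begin{Theorem}[\bf Lipschitz functions as distances to smooth manifolds]\label{universal}
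Let $\nu$ satisfy \eqref{ridge}, and let $r,d$ be positive integers with $rk<d\le n-k-1$. Let $g:\R^k\to\R$ be $1$-Lipschitz with respect to $\|\cdot\|_1$. Then there are a $d$-dimensional $C^r$ manifold $X$ and a number $a_0$ such that
\begin{equation}\label{slice}
p(s,a,t)=a+g(t)\qquad\mbox{whenever}\quad\|s\|\le1,\;\;a\ge a_0,\;\;t\in[0,1]^k.
\end{equation}
\end{Theorem}
\begin{proof}
It suffices to find a $C^r$ mapping $(A,H):\R^d\to\R\times\R^k$ with the following two properties:
\begin{itemize}
\item[(a).] $A\ge g\circ H$ on $\R^d$;
\item[(b).] for each $t\in[0,1]^k$ there is a $\sigma\in[0,1]^d$ with $H(\sigma)=t$ and $A(\sigma)=g(t)$.
\end{itemize}
Indeed, regard $\R^d$ as a subspace of $\R^{n-k-1}$, and let $X$ be the graph $\{(\sigma,-A(\sigma),H(\sigma))\mid\sigma\in\R^d\}$. By \eqref{ridge} and (a), the distance from $(s,a,t)$ to any point of $X$ is at least
\[
a+A(\sigma)+\|t-H(\sigma)\|_1\ge a+g(t).
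\]
For the point given by (b), this distance is $\nu(s-\sigma,a+g(t),0)$. By \eqref{ridge} and homogeneity, it equals $a+g(t)$ once $a$ is large, uniformly in $\|s\|\le1$ and $t\in[0,1]^k$.

To construct $(A,H)$ we adapt the Cantor set technique of Whitney \cite{wh} and Kaufman \cite{ka}. Put $M:=2^d$. Since $d>rk$, there is a $\lambda\in(0,2^{-k})$ with $M\lambda^r>1$. Choose $2^k$ disjoint closed intervals of length $\lambda$ in $(0,1)$. Their products are $2^{kd}=M^k$ disjoint cubes $S_i([0,1]^d)$, where $S_i(\sigma)=\lambda\sigma+c_i$. Let $\chi:\R^d\to[0,1]$ be smooth and equal to $1$ on $[0,1]^d$. Take its support so close to $[0,1]^d$ that the sets $S_i(\supp\chi)$ are disjoint and contained in $(0,1)^d$.

For a word $\alpha=i_1\dots i_j$ in the letters $1,\dots,M^k$, put $\chi_\alpha:=\chi\circ(S_{i_1}\circ\dots\circ S_{i_j})^{-1}$. Let $\alpha^-$ be $\alpha$ without its last letter. Subdivide $Q_\emptyset:=[0,1]^k$ repeatedly into $M^k$ equal cubes, and label the cubes of side $M^{-j}$ by words of length $j$ so that $Q_\alpha\subset Q_{\alpha^-}$. With $q_\alpha$ the center of $Q_\alpha$, define
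\[
P_\alpha:=\big(g(q_\alpha)+kM^{1-j},\;q_\alpha\big),\qquad(A,H):=P_\emptyset+\sum_{\alpha\ne\emptyset}\chi_\alpha\,(P_\alpha-P_{\alpha^-}).
\]
The terms with words of length $j$ have disjoint supports, and their sum has $C^r$ norm $O(M^{-j}\lambda^{-jr})$. So the series converges in $C^r$.

On the support of $\chi_\alpha$, the cutoffs of all proper nonempty prefixes of $\alpha$ equal $1$. Hence, for a fixed $\sigma$, the words with $\chi_\alpha(\sigma)\ne0$ form a chain of prefixes, and the sum telescopes.

If the chain is infinite, then $(A,H)(\sigma)=(g(t),t)$, where $t$ is the common point of the cubes $Q_\alpha$. Every infinite chain occurs for some $\sigma\in[0,1]^d$, which proves (b) and also (a) at such points. If the chain is empty, then $(A,H)(\sigma)=P_\emptyset$ and (a) is clear. If it ends at a word $\alpha$ of length $j$, then $(A,H)(\sigma)$ lies on the segment from $P_{\alpha^-}$ to $P_\alpha$. The points $H(\sigma)$, $q_\alpha$ and $q_{\alpha^-}$ all belong to $Q_{\alpha^-}$, whose $\ell_1$ diameter is $kM^{1-j}$. Therefore the first components of $P_\alpha$ and $P_{\alpha^-}$ are both at least $g(H(\sigma))$, and (a) follows.
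\end{proof}

By Rademacher's theorem, $p$ is always differentiable almost everywhere. The next result shows that its bad points can nevertheless be generic in the sense of Baire category, and says exactly when. Manifolds of dimension $0$ or at least $n-1$ have no bad points, by Theorem~\ref{sets}.

\begin{Theorem}[\bf sharp smoothness threshold]\label{threshold}
Let $\nu$ be a polyhedral norm on $\R^n$, and let $r\ge1$ and $1\le d\le n-2$ be integers.
\begin{itemize}
\item[(1).] If $r\ge d$, then for every $d$-dimensional $C^r$ manifold $X$ there is a closed set of measure zero outside which $p$ is semi-differentiable and $\d p(x)=D(x;\cdot)$.
\item[(2).] If $r<d$, then there is a $d$-dimensional $C^r$ manifold $X$ such that $p$ fails to be semi-differentiable on a residual subset of a nonempty open set.
\end{itemize}
\end{Theorem}
\begin{proof}
To prove (1), write $\nu=\max_i\la\xi_i,\cdot\ra$ with finitely many $\xi_i$. For a nonempty index set $I$, let $L_I$ be the span of $\{\xi_i-\xi_j\mid i,j\in I\}$, and let $P_I$ be the orthogonal projection onto $L_I$. Let $E$ be the set of all $x$ for which there are $y\in\Pi(x)$ and $I$ such that
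\[
\la\xi_i,x-y\ra=p(x)\;\mbox{ for all }i\in I,\qquad P_I(T_X(y))\ne L_I.
\]
The set $E$ is closed, because $\Pi$ is locally bounded with closed graph and $T_X(y)$ depends continuously on $y$.

For $x\in E$ we have $\dim L_I\ge1$, and $P_Ix=P_Iy$ is a critical value of $P_I|_X:X\to L_I$. Sard's theorem \cite{sa} states that the critical values of a $C^r$ mapping from a $d$-dimensional manifold to $\R^m$ form a null set when $r\ge\max\{1,d-m+1\}$. It applies because $r\ge d$. Hence $E$ has measure zero.

Let $x\notin E\cup X$ and $y\in\Pi(x)$, and let $I$ be the set of indices active at $x-y$. The difference of two elements of $\Lambda(x,y)$ lies in $L_I$ and is orthogonal to $T_X(y)$. It is then orthogonal to $P_I(T_X(y))=L_I$, so it is zero. Lemmas~\ref{mult} and \ref{basic} now give (1).

To prove (2), take a measurable set $S\subset\R$ such that both $S$ and its complement have positive measure in every nondegenerate interval. Let $g$ be a primitive of the function equal to $1$ on $S$ and to $-1$ elsewhere. Then $g'=1$ on a dense set and $g'=-1$ on a dense set. So, for every $j$ and each choice of sign, the set
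\[
\big\{t\;\big|\;\pm\big(g(t+h)-g(t)\big)>h/2\;\mbox{ for some }h\in(0,1/j)\big\}
\]
is open and dense. On the intersection of these sets, $g$ has no right derivative. Now apply Theorem~\ref{universal} with $k=1$.
\end{proof}

Example~\ref{ex} shows that the exceptional set in (1) can be nonempty even for $C^\infty$ manifolds.

\subsection{Consequences for stationary solutions}
We return to problem \eqref{conso}, with $\varphi$ and $F$ semi-differentiable and $\nu$ an arbitrary norm. Since $p$ is Lipschitz continuous,
\begin{equation}\label{chain}
\d f_\rho(\bar x)(h)=\d\varphi(\bar x)(h)+\rho\,\d p(F(\bar x))\big(\d F(\bar x)(h)\big).
\end{equation}
As in \cite[Section~4]{mo}, a point $\bar x$ is \emph{$\varepsilon$-stationary} for $f_\rho$ if $\d f_\rho(\bar x)(h)\ge-\varepsilon\|h\|$ for all $h$. The corresponding test in terms of nearest points and tangent cones is
\begin{equation}\label{test}
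\d\varphi(\bar x)(h)+\rho\,D\big(F(\bar x);\d F(\bar x)(h)\big)\ge-\varepsilon\|h\|\qquad\mbox{for all }h.
\end{equation}

\begin{Corollary}[\bf first-order tests for stationarity]\label{stat}
The following assertions hold.
\begin{itemize}
\item[(1).] Suppose that $\nu$ has no edge, or that $X$ is a finite union of closed Clarke regular sets satisfying Theorem~\ref{sets}(3). Then, for all $\rho>0$ and $\varepsilon\ge0$, a point is $\varepsilon$-stationary for $f_\rho$ if and only if it satisfies \eqref{test}.
\item[(2).] Suppose that $\nu$ has an edge. Then there is a feasible problem \eqref{conso}, with $\varphi$ linear, $F$ quadratic and $X$ a $C^1$ curve, and a point $\bar x$ with the following property. For every $\rho\ge1$, the point $\bar x$ satisfies \eqref{test} with $\varepsilon=0$, but it is not $\varepsilon$-stationary for $f_\rho$ for any $\varepsilon<1/2$.
\end{itemize}
\end{Corollary}
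\begin{proof}
In (1) the tangential formula holds by Theorem~\ref{norms}, or by Theorem~\ref{sets} and its stability under finite unions. So \eqref{chain} gives the claim.

For (2), take $X$ and $w$ as in \eqref{osc}, and any $y\in X$. Define on $\R$
\[
\varphi(x):=-x/2,\qquad F(x):=x(1-x)w+x^2y,\qquad\bar x:=0.
\]
The point $x=1$ is feasible. Lemma~\ref{basic}(1) gives $D(0;\pm w)\ge\d^+p(0)(\pm w)\ge1$, so the left side of \eqref{test} is at least $(\rho-\frac12)|h|$. However, \eqref{chain} and \eqref{osc} give $\d f_\rho(0)(1)\le-\frac12$.
\end{proof}

\begin{Example}[\bf a line search that does not terminate]
Take the $\ell_1$ norm and the first curve of Example~\ref{ex}. Let $\varphi=0$, and let $F:\R\to\R^3$ be a $C^\infty$ mapping with $F(x)=(1,1,e^{-5\pi/2}x)$ for $|x|\le1$ and $F(2)=0\in X$. For $-1\le x\le0$ we have $p(F(x))\ge2=p(F(0))$, because $A+H\ge0$. Hence $\d f_\rho(0)(-1)\ge0$, while $\d f_\rho(0)(1)<0$. The direction of steepest descent at $0$ is therefore $h=1$. Yet with $\mu:=e^{-2\pi}$,
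\[
f_\rho(\mu^j)-f_\rho(0)=\tfrac\rho2\,e^{-5\pi/2}\mu^j>0\qquad\mbox{for all }j\ge0.
\]
So Armijo backtracking with initial step $1$ and reduction factor $\mu$ rejects every trial step. This happens for every $\rho>0$, and also when $p$ is replaced by any positive power of $p$.
\end{Example}

\end{document}
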